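# A Short Convergence Proof for SVM Training with Multiplicative Updates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tsang and Kwok train the hard-margin support vector machine (SVM) by a multiplicative update with an adaptive learning rate. Their main result is convergence to the SVM solution, with a bound of $\lceil 2\ln m/\nu^2\rceil$ iterations on $m$ patterns. The proof goes through duality, entropy projections and Pinsker's inequality. In this paper, we give a simpler proof that uses none of these. It follows one positive function of the ensemble of past iterates, and needs only the triangle inequality and a second-order Taylor bound. We obtain the same constant under a weaker assumption. The same function also yields a complete proof of convergence in the limit and, for normalized kernels, the smaller bound $(\ln m+\frac12)/\nu$.

## 1 Introduction

The dual of the hard-margin SVM can be written as a quadratic program over the probability simplex. Multiplicative updates suit this problem because they keep the iterates feasible, but they need a learning rate [Cristianini *et al.*, 1999]. In [Tsang and Kwok, 2007], the rate is found by a one-dimensional search, governed by a tolerance that is halved whenever a step fails. The main theoretical result of that paper, in its Section 2.4, is that this procedure converges with an explicit iteration bound.

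The usual way to analyze such an update is to follow the relative entropy between an optimal solution and the current iterate. This approach is standard in game playing and boosting [Freund and Schapire, 1999; Warmuth *et al.*, 2006]. It is the one taken by Tsang and Kwok, and it also underlies the recent analysis of the related mirror Polyak method [Kunstner *et al.*, 2026]. However, it has several stages. One shows that the optimum is feasible for every projection, derives a Pythagorean inequality from the optimality conditions, and then bounds the length of each projection from below.

Another possibility is to follow the exponential loss of the combined classifier [Rätsch and Warmuth, 2005], or its smooth margin [Rudin *et al.*, 2007]. In particular, [Ji and Telgarsky, 2021] identifies the multiplicative update on the SVM dual with gradient descent on this loss. Their guarantees require learning rates of at most one on normalized data, and the adaptive rates considered here can be much larger.

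In this paper, we take this second view and use the logarithm of the loss plus a multiple of the norm as an auxiliary function. A single inequality for this function shows that the learning rate exists, bounds the number of iterations, and supplies the boundedness needed to pass to the limit.

Section 2 describes the update and gives the proofs. Section 3 compares them with earlier arguments and sharpens the bound for normalized kernels. Section 4 shows by example that the main assumption cannot simply be dropped, and Section 5 concludes.

## 2 Multiplicative Updates and Their Convergence

Sections 2.1 and 2.2 recall the setting of [Tsang and Kwok, 2007]. The two parts of their result, the iteration bound and the limit, are proved in Sections 2.3 and 2.4.

### 2.1 Hard-Margin ρ-SVM

Let $(\mathbf x_i,y_i)$, $i=1,\dots,m$, be the training patterns, with $m\ge2$ and $y_i=\pm1$. Let $\varphi$ be the feature map of a kernel $k$, and put $\mathbf z_i=y_i\varphi(\mathbf x_i)$. We work in the span of the $\mathbf z_i$'s. A prime denotes transposition, and a dot denotes differentiation. The ρ-SVM solves

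$$\max_{\mathbf w,\rho}\ 2\rho-\|\mathbf w\|^2\quad:\quad \mathbf z_i'\mathbf w\ge\rho,\ \ i=1,\dots,m. \tag{1}$$

Let $\gamma=\max_{\|\mathbf u\|\le1}\min_i\mathbf z_i'\mathbf u$ be the maximum margin. As in the original result, we assume $\gamma>0$. By definition,

$$\min_i\mathbf z_i'\mathbf v\le\gamma\|\mathbf v\|\quad\text{for all }\mathbf v. \tag{2}$$

For a given $\|\mathbf w\|$, the best value in (1) is $2\gamma\|\mathbf w\|-\|\mathbf w\|^2$. Hence, the solution has $\|\mathbf w^*\|=\gamma$ and $\rho^*=\gamma^2$.

The dual problem is to minimize $\|\mathbf w\|^2$ over $\mathbf w=\sum_i\alpha_i\mathbf z_i$, where $\boldsymbol\alpha$ is a probability vector. For any such $\mathbf w$, averaging the constraints in (1) gives $\mathbf w'\mathbf w^*\ge\rho^*$, and so

$$\|\mathbf w-\mathbf w^*\|^2\le\|\mathbf w\|^2-\rho^*. \tag{3}$$

### 2.2 Adaptive Learning Rate

At iteration $t$, the algorithm holds a probability vector $\boldsymbol\alpha_t=[\alpha_i^{(t)}]$ and a tolerance $\epsilon_t$. Its classifier is $f_t(\mathbf x)=\mathbf w_t'\varphi(\mathbf x)$, where $\mathbf w_t=\sum_i\alpha_i^{(t)}\mathbf z_i$. Denote

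$$\bar\rho_t=\|\mathbf w_t\|^2,\qquad \rho_t=\frac{\bar\rho_t}{1+\epsilon_t},\qquad \nu_t=\bar\rho_t-\rho_t=\frac{\epsilon_t\bar\rho_t}{1+\epsilon_t}>0,$$

$$h_t(\eta)=\rho_t\eta+\ln\sum_{i=1}^m\alpha_i^{(t)}\exp(-\eta\,\mathbf z_i'\mathbf w_t).$$

**Algorithm 1** The procedure of [Tsang and Kwok, 2007].¹

1. Take $\epsilon_1\in(0,1)$ and a threshold $\epsilon\in[0,\epsilon_1]$. Set $t=1$ and $\alpha_i^{(1)}=1/m$.
2. *Trial.* Find $\eta_t$ minimizing $h_t$ over $\eta\ge0$. Form the probability vector $\alpha_i^+\propto\alpha_i^{(t)}\exp(-\eta_t\mathbf z_i'\mathbf w_t)$, and $\mathbf w^+=\sum_i\alpha_i^+\mathbf z_i$.
3. If $\eta_t$ exists and $\|\mathbf w^+\|\le\|\mathbf w_t\|$, *accept*: set $\boldsymbol\alpha_{t+1}=\boldsymbol\alpha^+$, $\epsilon_{t+1}=\epsilon_t$ and $t\leftarrow t+1$. Otherwise, *reject* and halve $\epsilon_t$.
4. If $\epsilon_t<\epsilon$, output $f_t$. Otherwise, return to Step 2.

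For a completed iteration, all symbols refer to its accepted trial.

Tsang and Kwok assume that $\bar\rho_t\frac{1-\epsilon_t}{1+\epsilon_t}\ge\rho^*>0$ at every iteration (their condition (11)). Since $\frac1{1-\epsilon_t}>1+\epsilon_t$, this implies $\bar\rho_t>(1+\epsilon_t)^2\rho^*$, or equivalently,

$$\rho_t>\gamma\|\mathbf w_t\|. \tag{4}$$

We will only need (4).

¹ The original listing also has branches for $\eta_t\le0$. No minimizer triggers them, because $h_t$ is convex with $\dot h_t(0)=-\nu_t<0$. The infeasible projections rejected there are trials in which $\eta_t$ does not exist.

### 2.3 Number of Iterations

Define

$$L(\mathbf v)=\ln\sum_{i=1}^m e^{-\mathbf z_i'\mathbf v},\qquad \alpha_i(\mathbf v)=e^{-\mathbf z_i'\mathbf v-L(\mathbf v)},\qquad \mathbf w(\mathbf v)=\sum_{i=1}^m\alpha_i(\mathbf v)\mathbf z_i.$$

Differentiation gives a mean and a variance:

$$\nabla L(\mathbf v)=-\mathbf w(\mathbf v),\qquad \mathbf u'\nabla^2L(\mathbf v)\mathbf u=\sum_i\alpha_i(\mathbf v)(\mathbf z_i'\mathbf u)^2-(\mathbf w(\mathbf v)'\mathbf u)^2. \tag{5}$$

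Let $\mathbf v_t=\sum_{s<t}\eta_s\mathbf w_s$. Up to scaling, this is the ensemble that Tsang and Kwok use for prediction. Multiplying the updates together gives $\boldsymbol\alpha_t=\boldsymbol\alpha(\mathbf v_t)$, and thus

$$h_t(\eta)=L(\mathbf v_t+\eta\mathbf w_t)-L(\mathbf v_t)+\rho_t\eta. \tag{6}$$

**Theorem 1.** *The learning rate $\eta_t$ exists in every trial that satisfies (4). If iterations $t=1,\dots,T$ satisfy (4) and $|f_t(\mathbf x_i)|\le B$ for all $i$, then*

$$\sum_{t=1}^T\nu_t^2<2B^2\ln m.$$

*In particular, if $f_t(\mathbf x_i)\in[-1,1]$ and $\nu=\min_{t\le T}\nu_t$, then $T<2\ln m/\nu^2$.*

*Proof.* Consider the auxiliary function

$$\Phi(\mathbf v)=L(\mathbf v)+\gamma\|\mathbf v\|.$$

It starts at $\Phi(\mathbf v_1)=\Phi(\mathbf 0)=\ln m$. It is positive everywhere, since $L(\mathbf v)>-\min_i\mathbf z_i'\mathbf v\ge-\gamma\|\mathbf v\|$. By (6) and the triangle inequality, for $\eta\ge0$,

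$$\Phi(\mathbf v_t+\eta\mathbf w_t)-\Phi(\mathbf v_t)\le h_t(\eta)-\eta\,(\rho_t-\gamma\|\mathbf w_t\|). \tag{7}$$

The left side is bounded below. Under (4), this forces $h_t(\eta)\to\infty$ as $\eta\to\infty$, so $\eta_t$ exists.

From (5) and (6), we have $h_t(0)=0$, $\dot h_t(0)=-\nu_t$ and $\ddot h_t\le B^2$. Using (7), the minimality of $\eta_t$ and Taylor's theorem in turn,

$$\Phi(\mathbf v_{t+1})-\Phi(\mathbf v_t)\le h_t(\eta_t)\le h_t(\nu_t/B^2)\le-\frac{\nu_t^2}{2B^2}.$$

The total decrease of $\Phi$ is less than $\ln m$, so summing over $t$ gives the result. $\square$

For a fixed threshold $\epsilon>0$, we have $\nu\ge\epsilon\rho^*/(1+\epsilon)$. Within $\lceil2\ln m/\nu^2\rceil$ iterations, the algorithm therefore either stops or violates (4). In the latter case, $\rho^*\le\bar\rho_t\le(1+\epsilon_t)^2\rho^*$. This is the finite convergence result of [Tsang and Kwok, 2007], with $(1+\epsilon_t)^2$ in place of the larger factor $\frac{1+\epsilon_t}{1-\epsilon_t}$ in their footnote 5.

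### 2.4 Convergence to the ρ-SVM

Every entry of $\boldsymbol\alpha_t$ is positive, while a dual solution vanishes outside the support vectors. In general, the solution can thus only be reached in the limit. To study the limit, we set $\epsilon=0$ so that the trials continue forever. Limits below are taken along the sequence of trials, which also covers the case where $t$ stops increasing.

As $\dot h_t(0)<0$, a minimizer $\eta_t$ is positive and satisfies $\dot h_t(\eta_t)=0$. By (5) and (6), this says $\mathbf w_t'\mathbf w^+=\rho_t$, or

$$\|\mathbf w^+\|^2-\|\mathbf w_t\|^2=\|\mathbf w^+-\mathbf w_t\|^2-2\nu_t. \tag{8}$$

**Theorem 2.** *Let $\epsilon=0$. If every completed iteration satisfies (4), then $\epsilon_t\to0$. Whenever $\epsilon_t\to0$, we have $\bar\rho_t\to\rho^*$ and $\mathbf w_t\to\mathbf w^*$, and every limit point of $\boldsymbol\alpha_t$ solves the dual. In particular, $\boldsymbol\alpha_t\to\boldsymbol\alpha^*$ if the dual solution $\boldsymbol\alpha^*$ is unique, as Tsang and Kwok take it to be.*

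*Proof.* If the tolerance does not tend to zero, there are infinitely many completed iterations, with $\nu_t$ bounded away from zero. Under (4), this contradicts Theorem 1 with $B=\max_i\|\mathbf z_i\|^2$.

Now let $\epsilon_t\to0$, so that $\nu_t\to0$. The norms $\|\mathbf w_t\|$ never increase, and are at least $\gamma$ by (3). Suppose that their limit exceeds $\gamma+\delta$ for some $\delta>0$. All late trials then have $\rho_t\ge(\gamma+\delta)\|\mathbf w_t\|$, so $\eta_t$ exists. By (7) and $h_t(\eta_t)\le0$, each late accepted step lowers $\Phi$ by at least $\delta\|\mathbf v_{t+1}-\mathbf v_t\|$. As $\Phi>0$, the $\mathbf v_t$'s are bounded.

Consequently, the weights $\alpha_i(\mathbf v_t+\eta\mathbf w_t)$ with $0\le\eta\le1$ are all at least some $p>0$. The largest of the numbers $\mathbf z_i'\mathbf w_t$ is at least their $\boldsymbol\alpha_t$-average $\|\mathbf w_t\|^2$, and the smallest is at most $\gamma\|\mathbf w_t\|$ by (2). These two differ by at least $\delta\gamma$. The variance $\ddot h_t$ is thus at least $c=p\delta^2\gamma^2/2$ on $[0,1]$.

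Since $h_t$ is convex and $\dot h_t(0)=-\nu_t$, we get $\eta_t\le\nu_t/c$ once $\nu_t<c$. The map $\mathbf w(\cdot)$ is Lipschitz by (5), so $\|\mathbf w^+-\mathbf w_t\|=O(\nu_t)$. The right side of (8) is then $O(\nu_t^2)-2\nu_t$, which is eventually negative. Hence, all late trials are accepted, contradicting $\epsilon_t\to0$.

Therefore $\bar\rho_t\to\gamma^2=\rho^*$. The other claims follow from (3) and the compactness of the simplex. $\square$

A run with threshold $\epsilon>0$ is an initial segment of this infinite run. Under the assumption of Theorem 2, each such run stops, and its output tends to the ρ-SVM as $\epsilon\to0$.

## 3 The Ensemble as a Tool for Analysis

The proof of the original result is now complete. Section 3.1 explains what has been removed and what has been borrowed, and Section 3.2 draws one more consequence from (7).

### 3.1 Ensemble Loss vs Relative Entropy

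Table 1 compares the two proofs of the iteration bound. The proof of Theorem 1 uses no optimal solution, no optimality condition and no divergence between distributions.

Table 1: Ingredients of the iteration bound.

| Task | Tsang and Kwok | Theorem 1 |
|---|---|---|
| Use the assumption | zero duality gap, and a proposition placing $\boldsymbol\alpha^*$ in every half-space | definition of $\gamma$ |
| Show that the step exists | the same proposition, and the dual of the projection problem | inequality (7) |
| Show progress | Karush-Kuhn-Tucker conditions, and a Pythagorean inequality for relative entropy | inequality (7) |
| Quantify progress | Hölder's and Pinsker's inequalities | $\ddot h_t\le B^2$ |

The argument in [Kunstner *et al.*, 2026, Lemma 4 and Theorem 8], which assumes a known optimal value, has the same outline as the middle column. It assumes relative Lipschitz continuity in place of the last row. The boosting proof in [Rätsch and Warmuth, 2005] is nearer to ours. It bounds the margin errors by a product of normalizers, bounds each factor through a binary relative entropy, and then bounds that entropy by a quadratic. Applying it here would also require relating its L1-normalized margins to the SVM objective.

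The individual tools in our proof are known. The function $\Phi$ equals $\|\mathbf v\|$ times the gap between $\gamma$ and $-L(\mathbf v)/\|\mathbf v\|$, which is the Euclidean form of the smooth margin of [Rudin *et al.*, 2007]. Both the gradient descent view and the triangle inequality on $\|\mathbf v_t\|$ appear in [Ji and Telgarsky, 2021]. Bounding a second derivative of $L$ as a variance is the classical device behind Hoeffding's lemma [Hoeffding, 1963], and is the dual counterpart of Pinsker's inequality. The simplification comes from observing that the assumption can be weakened to (4), under which the algorithm's own search objective $h_t$ is an upper bound on the change in $\Phi$.

The proof of Theorem 2 is longer than the corresponding passage in [Tsang and Kwok, 2007], because it supplies a missing step. There, optimality of the limit is inferred from the fact that the relative entropy between consecutive iterates tends to zero. However, steps also shrink near a non-optimal point if the tolerance shrinks. One has to show that the halving rule does not allow this, which is the purpose of (8).

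### 3.2 Normalized Kernels

The experiments in [Tsang and Kwok, 2007] use the Gaussian kernel, for which $\|\mathbf z_i\|=1$. In this case, a factor of $1/\nu$ can be saved.

**Proposition 1.** *If $k(\mathbf x_i,\mathbf x_i)\le1$ for all $i$, and iterations $1,\dots,T$ satisfy (4), then $\sum_{t=1}^T\nu_t<\ln m+\frac12$. In particular, $T<(\ln m+\frac12)/\nu$.*

*Proof.* By (5), $0\preceq\nabla^2L\preceq\mathbf I$. Put $\mathbf d=\mathbf w_{t+1}-\mathbf w_t$. Expanding $L$ about $\mathbf v_{t+1}$ and about $\mathbf v_t$ gives

$$L(\mathbf v_{t+1})+\mathbf w_{t+1}'(\mathbf d+\eta_t\mathbf w_t)\ \le\ L(\mathbf v_t-\mathbf d)\ \le\ L(\mathbf v_t)+\mathbf w_t'\mathbf d+\tfrac12\|\mathbf d\|^2.$$

As $\mathbf w_{t+1}'\mathbf w_t=\rho_t$, this rearranges to $h_t(\eta_t)\le-\frac12\|\mathbf d\|^2$. Using (7) and (8),

$$\Phi(\mathbf v_{t+1})-\Phi(\mathbf v_t)\le-\nu_t+\tfrac12(\bar\rho_t-\bar\rho_{t+1}).$$

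Sum over $t$, and use $\Phi>0$ and $\bar\rho_1\le1$. $\square$

The two-sided expansion is a standard argument for smooth convex functions [Nesterov, 2004, Theorem 2.1.5]. Rates of this order are known for small learning rates [Ji and Telgarsky, 2021], and for projections that use the optimal value [Kunstner *et al.*, 2026, Theorem 6]. Proposition 1 gives such a bound for Algorithm 1 itself.

## 4 An Example

Without an assumption such as (4), the algorithm need not converge. Take

$$\mathbf z_1=\tfrac15[3,4]',\qquad\mathbf z_2=\tfrac15[3,-2]',\qquad\epsilon_1=\tfrac14,$$

so that $\mathbf w^*=\frac15[3,0]'$ and $\rho^*=\frac9{25}$. Initially, $\mathbf w_1=\frac15[3,1]'$, $\bar\rho_1=\frac{10}{25}$ and $\rho_1=\frac8{25}$, and (4) fails.

The equation $\mathbf w_1'\mathbf w^+=\rho_1$ gives $\mathbf w^+=\frac15[3,-1]'$, with $\boldsymbol\alpha^+=[\frac16,\frac56]'$ and $\eta_1=\frac{25}6\ln5$. The norm is unchanged, so the trial is accepted. The same calculation then gives $\mathbf w_3=\mathbf w_1$. The algorithm alternates between these two points forever, and the tolerance is never halved. Note also that $\eta_1\approx6.7$, well outside the range covered by analyses with small learning rates.

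## 5 Conclusion

In this paper, we reproved the convergence result of Tsang and Kwok by following the ensemble instead of the dual variables. The function $L(\mathbf v)+\gamma\|\mathbf v\|$ starts at $\ln m$, stays positive, and falls by at least $\nu^2/2$ per iteration when the outputs lie in $[-1,1]$. This gives their bound under a weaker assumption. The same function shows that the halving rule cannot drive the tolerance to zero away from the optimum, and it improves the bound for normalized kernels.

Theorem 2 is qualitative. It would be useful to have a sharp estimate of the output's accuracy in terms of the stopping threshold $\epsilon$.

## References

[Cristianini *et al.*, 1999] N. Cristianini, C. Campbell, and J. Shawe-Taylor. Multiplicative updatings for support vector machines. In *Proceedings of the European Symposium on Artificial Neural Networks*, 1999.

[Freund and Schapire, 1999] Y. Freund and R.E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29:79–103, 1999.

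[Hoeffding, 1963] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[Ji and Telgarsky, 2021] Z. Ji and M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. In *Proceedings of the International Conference on Algorithmic Learning Theory*, 2021. arXiv:1906.04540.

[Kunstner *et al.*, 2026] F. Kunstner, R. D'Orazio, V.S. Portella, and A. Taylor. Mirror Polyak and a primal-dual lifting. arXiv:2608.17252, 2026.

[Nesterov, 2004] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[Rätsch and Warmuth, 2005] G. Rätsch and M.K. Warmuth. Efficient margin maximizing with boosting. *Journal of Machine Learning Research*, 6:2131–2152, 2005.

[Rudin *et al.*, 2007] C. Rudin, R.E. Schapire, and I. Daubechies. Analysis of boosting algorithms using the smooth margin function. *Annals of Statistics*, 35(6):2723–2768, 2007.

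[Tsang and Kwok, 2007] I.W. Tsang and J.T. Kwok. Ensembles of partially trained SVMs with multiplicative updates. In *Proceedings of the International Joint Conference on Artificial Intelligence*, 2007.

[Warmuth *et al.*, 2006] M.K. Warmuth, J. Liao, and G. Rätsch. Totally corrective boosting algorithms that maximize the margin. In *Proceedings of the International Conference on Machine Learning*, 2006.
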